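\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{cond}{Condition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\title{A Hardy Inequality for Supermartingales\\ and Sharp Bounds on the Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y$ be a semimartingale starting at zero such that $Y+[Y,Y]$ is a supermartingale, and let $Y^*$ be its supremum. Hajek proved that $P\{Y^*\ge a\}\le 1/(1+a)$, a bound that can be attained at only one positive level at a time. We show that it is one case of a Hardy inequality, which characterizes the possible laws of $Y$ at stopping times at which $Y$ is nonnegative. From this we determine $\sup_Y E[\varphi(Y^*)]$, for every nonnegative, nondecreasing, right-continuous $\varphi$, through the smallest solution of an equation in one variable. The equation is solved in finitely many steps for step functions, and in closed form for the Laplace transform. The largest fraction of Hajek's bound that one process can achieve at all levels is $1/4$.
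\end{abstract}

\noindent{\bf Keywords:} maximal inequality; Hardy inequality; drift; dynamic programming.

\section{Introduction}

Processes are c\`adl\`ag and adapted to a filtration satisfying the usual conditions, and the filtered probability space may vary with the process. We use the semimartingale calculus as presented in \cite{Protter}. The quadratic variation of $Y$ is $[Y,Y]$, and $Y^*=\sup_{t\ge0}Y_t$. The two conditions below are those of Hajek \cite{Hajek}, except that the first has been localized.

\begin{cond}\label{c1}
$Y$ is a semimartingale with $Y_0=0$, $\gamma>0$, and $Y+\gamma[Y,Y]$ is a local supermartingale.
\end{cond}

\begin{cond}\label{c2}
$Y$ is a semimartingale with $Y_0=0$, the constants $\mu,\sigma^2>0$ satisfy $\gamma=\mu/\sigma^2$, and both $Y_t+\mu t$ and $[Y,Y]_t-\sigma^2t$ are supermartingales.
\end{cond}

The second condition implies the first. The main result of \cite{Hajek}, a semimartingale counterpart of the Dubins--Savage inequality \cite{DS}, is
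\begin{equation}\label{hajek}
P\{Y^*\ge a\}\le\frac1{1+\gamma a},\qquad a\ge0 .
\end{equation}
Hajek showed that equality is possible at any one level $a>0$, but not at two. He also constructed a process that achieves $1/5$ of the bound at every level. For nonnegative nondecreasing $\varphi$, these results locate the supremum of $E[\varphi(Y^*)]$ within a factor of five. He proposed the problem of finding that supremum, in particular for $\varphi(x)=x^\alpha$ with $0<\alpha<1$. We know of no later work that closes the gap.

Our first result strengthens \eqref{hajek} to a necessary and sufficient condition. If $T$ is a stopping time with $Y_T\ge0$ on $\{T<\infty\}$, define the \emph{height} $H$ by $H=Y_T$ on $\{T<\infty\}$ and $H=\infty$ on $\{T=\infty\}$.

\begin{proposition}\label{p1}
(a) Suppose $Y$ satisfies Condition \ref{c1} and $H$ is a height. For every locally absolutely continuous $f:\IR_+\to\IR$,
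\begin{equation}\label{hardy}
E\big[f(H)^2;\,H<\infty\big]\le f(0)^2+\frac1\gamma\,E\int_0^H f'(z)^2\,dz .
\end{equation}
(b) Conversely, let $\mu,\sigma^2>0$ with $\mu/\sigma^2=\gamma$. Any law on $[0,\infty]$ that satisfies \eqref{hardy} for all such $f$ is the law of a height of a process that satisfies Condition \ref{c2} and has at most one jump.
\end{proposition}

To recover \eqref{hajek}, take $T=\inf\{t:Y_t\ge a\}$ and $f(z)=1+\gamma(z\wedge a)$. Then \eqref{hardy} reads $(1+\gamma a)^2P\{T<\infty\}\le1+\gamma a$, and this can be applied at levels increasing to $a$.

The maximum is not usually reached at a stopping time, so a further step is needed to treat $Y^*$. Replacing $Y$ by $\gamma Y$ and rescaling time, \emph{we assume from now on that $\gamma=\mu=\sigma^2=1$}. For locally absolutely continuous $f$, let
$$
\cE(f)=f(0)^2+\int_0^\infty f'(z)^2\,dz .
$$
For $W:\IR_+\to\IR$ and $m\ge0$, let $\Lambda W(m)\in[0,\infty]$ be the infimum of $\cE(f)$ over all $f$ such that
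\begin{equation}\label{feas}
f(z)^2-f(0)^2-\int_0^zf'^2\ \ge\ W(m+z)-W(m)\qquad\text{for all }z\ge0 .
\end{equation}
Derivatives of concave functions are taken from the right.

\begin{proposition}\label{p2}
Let $\varphi:\IR_+\to\IR_+$ be nondecreasing and right-continuous, with $\int_0^\infty\varphi(a)(1+a)^{-2}da<\infty$. Let $V(m)$ be the supremum of $E[\varphi(m+Y^*)]$ over all $Y$ satisfying Condition \ref{c1} with $\gamma=1$.

(a) $V=\varphi+\Lambda V$, and $V\le W$ for every $W:\IR_+\to\IR$ such that $W\ge\varphi+\Lambda W$. The supremum is unchanged if $Y$ is restricted to the iterated big jump processes of Section \ref{s2}, which satisfy Condition \ref{c2}.

(b) If $\varphi$ is a step function with jumps at $0<a_1<\dots<a_n$, the supremum is attained by an iterated big jump process with at most $n$ jumps. The numbers $V(a_n),\dots,V(a_1),V(0)$ are obtained in turn by solving finitely many quadratic equations.

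(c) If $\varphi$ is concave, then so is $V$. It is the smallest concave, nondecreasing, Lipschitz solution of
\begin{equation}\label{concave}
V(m)=\varphi(m)+V'(m)+\int_m^\infty f_m'(z)^2\,dz,\qquad m\ge0,
\end{equation}
where $f_m$ solves $f_m'=f_m-\sqrt{f_m^2-V'}$ on $[m,\infty)$ with $f_m(m)=\sqrt{V'(m)}$.
\end{proposition}

By Hajek's two bounds, $V$ is finite under the integrability assumption and infinite without it. Part (c) covers $\varphi(x)=x^\alpha$. The next proposition collects explicit consequences.

\begin{proposition}\label{p3}
Let $Y$ range over the processes satisfying Condition \ref{c1} with $\gamma=1$.

(a) For $0<a<b$ and $0\le t\le1$,
$$
(1+a-t)^2\,P\{a\le Y^*<b\}+\big(1+a+t(b-a)\big)^2\,P\{Y^*\ge b\}\le1+a+t^2(b-a).
$$
For each choice of $a,b,t$, some $Y$ gives equality.

(b) For $\theta>0$,
$$
\inf_Y E\big[e^{-\theta Y^*}\big]=\frac{2}{2+\theta}\Big(\frac{\theta}{2\theta+4}\Big)^{\theta/(\theta+4)} .
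$$

(c) Every $Y$ satisfies $\liminf_{a\to\infty}aP\{Y^*\ge a\}\le\frac14$. Some $Y$ satisfying Condition \ref{c2} has $P\{Y^*\ge a\}\ge\frac1{4\max(1,a)}$ for all $a\ge0$. Thus the largest fraction of the bound \eqref{hajek} achievable at all levels at once is $1/4$.

(d) $\displaystyle\sup_Y E[(Y^*)^\alpha]=\frac1{4(1-\alpha)}+O(1)$ as $\alpha\uparrow1$.
\end{proposition}

For comparison, \eqref{hajek} is the case $t=0$ of (a). Integrating \eqref{hajek} gives $E[e^{-Y^*}]\ge0.403\ldots$, whereas the sharp constant is $0.465\ldots$. It also gives $E[(Y^*)^\alpha]\le\pi\alpha/\sin\pi\alpha$, which is asymptotically four times too large as $\alpha\uparrow1$.

Section \ref{s2} constructs the processes that show sharpness. Sections \ref{s3}, \ref{s4} and \ref{s5} prove the three propositions, and Section \ref{s6} treats discrete time. Section \ref{s7} discusses why more than one jump is needed, and Section \ref{s8} describes related inequalities.

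\section{The iterated big jump construction}\label{s2}

We first recall Hajek's construction \cite[Section 2]{Hajek}, allowing the target to be infinite. Let $h:\IR_+\to[0,\infty]$ be nondecreasing, and put
$$
d(x)=x+h(x),\qquad \kappa(x)=\frac1{d(x)(1+d(x))},\qquad G(x)=\exp\Big(-\int_0^x\kappa\Big).
$$
Assume that $\kappa$ is integrable near zero. Let $x(t)$ be the inverse of $x\mapsto\int_0^x(1+1/d)^{-1}$, so that $\dot x=1+1/d(x)$. Let $T$ satisfy $P\{T>t\}=G(x(t))$. The \emph{big jump process} with target $h$ is
$$
Y_t=\begin{cases}-x(t),&t<T,\\ h(x(T))-(t-T),&t\ge T.\end{cases}
$$
Its height is $H=h(x(T))$ on $\{T<\infty\}$. Before $T$, a jump of size $d$ occurs at rate $\kappa\dot x=1/d^2$. Hence $Y_t+t$ is a compensated jump whose predictable quadratic variation grows at rate at most one, and Condition \ref{c2} holds.

Call the process \emph{simple} if $h$ takes finitely many values, all in $(0,\infty)$. The \emph{iterated big jump processes} are defined recursively. The process $-t$ is one of them. So is any process that follows a simple big jump process until $T$ and, if $H=z$, continues as $z$ plus an independent, previously defined iterated big jump process, which may depend on $z$. The compensator calculation applies between successive jumps, so Condition \ref{c2} still holds.

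\paragraph{Example 1: A constant target.}
If $h\equiv a>0$, then $\int_0^\infty\kappa=\log(1+1/a)$, so $P\{H=a\}=1/(1+a)$. This is Hajek's extremal process for \eqref{hajek}.

\paragraph{Example 2: The process in Proposition \ref{p3}(c).}
Take $h(x)=1+x$, and start an independent copy after every jump. The number of jumps is geometric, and Condition \ref{c2} holds as before. Since $\int_x^\infty\kappa=\frac12\log\frac{2+2x}{1+2x}$, for $a\ge1$ we have
$$
P\{H<\infty\mid H\ge a\}=1-\Big(1-\frac1{2a}\Big)^{1/2}\ge\frac1{4a}.
$$
Consider the first copy whose height lies in $[a,\infty]$. If that height is finite, then $Y^*\ge a$. So $P\{Y^*\ge a\}\ge1/(4a)$ for $a\ge1$, and the bound for $a<1$ follows from the case $a=1$.

\medskip
We now choose $h$ to produce a prescribed height. Let $\cC$ be the set of positive, concave, nondecreasing functions $f$ on $\IR_+$ with $f'(0)\le f(0)$ and $\cE(f)<\infty$. The proof below uses the classical connection between Hardy inequalities and Riccati equations; see \cite{BG,Hille}.

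\begin{lemma}\label{embed}
Suppose a law $\nu$ on $[0,\infty]$ satisfies \eqref{hardy} for all $f\in\cC$. Then it satisfies \eqref{hardy} for all locally absolutely continuous functions, and it is the law of the height of a big jump process at a suitable stopping time.
\end{lemma}

\begin{proof}
Let $N(z)=\nu[0,z]$ and $r_*=\nu[0,\infty)$. We may assume $r_*>0$, since otherwise $h\equiv\infty$ works. For $0\le r<r_*$ let $q(r)=\inf\{z:N(z)>r\}$. Then \eqref{hardy} reads
\begin{equation}\label{hq}
\int_0^{r_*}f(q(r))^2dr\le f(0)^2+\int_0^\infty(1-N)f'^2 .
\end{equation}
Let $(p,A)$ solve the linear system
$$
((1-r)p)'=-(A+qp),\qquad A'=-qp',\qquad p(0)=A(0)=1,
$$
whose coefficients are locally bounded on $[0,r_*)$. Let $r_0$ be the first zero of $p$, or $r_*$ if there is none. On $[0,r_0)$, with $\xi=A/p-1$,
\begin{equation}\label{ric}
\frac{p'}p=-\frac{\xi+q}{1-r},\qquad \xi'=\frac{(\xi+q)(1+\xi+q)}{1-r},\qquad\xi(0)=0 .
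\end{equation}
Thus $\xi\ge0$ and $p$ is nonincreasing there.

Define a concave function $f$ by $f(0)=1$, with $f'(z)=p(N(z))$ if $N(z)<r_0$ and $f'(z)=0$ otherwise. The set $\{z\ge0:N(z)\le r\}$ is an interval with endpoints $0$ and $q(r)$. So for $r<r_0$, Fubini's theorem gives
$$
f(q(r))=1+q(r)p(r)-\int_0^rqp'=A(r)+q(r)p(r),
$$
and therefore
\begin{equation}\label{volt}
(1-r)p(r)=1-\int_0^rf(q).
\end{equation}

Suppose $r_0<r_*$. Then $f$ is eventually constant, so $f\in\cC$. By \eqref{volt}, $\int_0^{r_0}f(q)=1$, and $(1-N(z))f'(z)=\int_{N(z)}^{r_0}f(q)$ whenever $N(z)<r_0$. The right side of \eqref{hq} is then
$$
1+\int_0^{r_0}f(q)\big(f(q)-1\big)=\int_0^{r_0}f(q)^2<\int_0^{r_*}f(q)^2,
$$
a contradiction. Hence $r_0=r_*$.

Now \eqref{volt} gives $\int_0^{r_*}f(q)\le1$, and $\int_{N(z)}^{r_*}f(q)\le(1-N(z))f'(z)$ whenever $N(z)<r_*$. For locally absolutely continuous $g$ and $r<r_*$, the Cauchy--Schwarz inequality gives
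$$
g(q(r))^2\le f(q(r))\Big(g(0)^2+\int_0^{q(r)}\frac{g'^2}{f'}\Big).
$$
Integrating in $r$ and using the two preceding bounds proves \eqref{hq} for $g$.

For the construction, let $r_1=\nu\{0\}$. By \eqref{ric}, $\xi$ vanishes up to $r_1$ and is strictly increasing on $[r_1,r_*)$. Set $h(\xi(r))=q(r)$ for $r_1\le r<r_*$, and $h=\infty$ elsewhere. A change of variable using \eqref{ric} gives $G(\xi(r))=(1-r)/(1-r_1)$. Thus, if $r_1<1$, the height at the jump time has law $\nu(\,\cdot\mid(0,\infty])$. Finally, stop at time $0$ instead on an independent $\mathcal F_0$-measurable event of probability $r_1$.
\end{proof}

\section{Reformulation and proof of Proposition \ref{p1}}\label{s3}

If $\cE(f)<\infty$, put
$$
\Phi_f(z)=f(z)^2+\int_z^\infty f'^2 .
$$
Then $\Phi_f(0)=\cE(f)$, the left side of \eqref{feas} is $\Phi_f(z)-\Phi_f(0)$, and \eqref{hardy} is equivalent to
\begin{equation}\label{refo}
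E[\Phi_f(H);\,H<\infty]\le\Phi_f(0).
\end{equation}
We prove this by extending $\Phi_f$ to the whole line so that the following lemma applies. The lemma is a general form of the change of variables argument in \cite{Hajek}.

\begin{lemma}\label{ito}
Let $u:\IR\to\IR_+$ be nondecreasing and locally Lipschitz. Suppose that for almost every $y$ and every $z$,
\begin{equation}\label{par}
u(z)\le u(y)+u'(y)\big((z-y)+(z-y)^2\big).
\end{equation}
If $Y$ satisfies Condition \ref{c1}, then $E[u(y+Y_T);\,T<\infty]\le u(y)$ for every $y$ and every stopping time $T$.
\end{lemma}

\begin{proof}
Mollification preserves the hypotheses, so by Fatou's lemma we may assume that $u$ is smooth. Then \eqref{par} holds everywhere and implies $u''\le2u'$. Use this bound for the continuous second order term of It\^o's formula, and \eqref{par} for the jumps. The result is
$$
0\le u(y+Y_t)\le u(y)+\int_0^tu'(y+Y_{s-})\,d(Y+[Y,Y])_s .
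$$
The right side is a nonnegative local supermartingale, hence a supermartingale. Optional stopping completes the proof.
\end{proof}

Fix $f\in\cC$. Note that $0\le f'(r)\le f(z)$ for all $r,z\ge0$, and that $f(z)/z\to0$ as $z\to\infty$. Define
$$
s(y)=\max_{z\ge0}\frac{f(z)}{1+z-y}\quad(y\le0),\qquad
u_f(y)=\begin{cases}\int_{-\infty}^ys(x)^2dx,&y<0,\\[2pt] \Phi_f(y),&y\ge0 .\end{cases}
$$

\begin{lemma}\label{uf}
The function $u=u_f$ satisfies the hypotheses of Lemma \ref{ito}. Equality holds in \eqref{par} if $y<0$ and $z$ is a maximizer in the definition of $s(y)$.
\end{lemma}

\begin{proof}
For $y\le0$, let $s=s(y)$ and let $\zeta$ be a maximizer. The line $\ell(z)=s(1+z-y)$ supports $f$ at $\zeta$, so $f'\ge s$ on $[0,\zeta)$ and $f'\le s$ on $[\zeta,\infty)$. For $p>0$ put
$$
f^*(p)=\sup_{z\ge0}\,(f(z)-pz)=f(0)+\int_0^\infty(f'-p)^+ .
$$
Then $s(x)>p$ if and only if $x>1-f^*(p)/p$. Consequently
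\begin{align}
\int_{-\infty}^ys(x)^2dx&=\int_0^s2\big(p(y-1)+f^*(p)\big)\,dp\nonumber\\
&=s^2(y-1)+2sf(0)+\int_0^\infty\Big(f'^2-\big((f'-s)^+\big)^2\Big)\nonumber\\
&=s^2(1+\zeta-y)+\int_\zeta^\infty f'^2 .\label{uform}
\end{align}
At $y=0$ we have $s=f(0)$ and may take $\zeta=0$, so $u$ is continuous at zero. Its derivative is $s(y)^2$ for $y<0$, and its right derivative is $f'(2f-f')$ for $y\ge0$. Thus $u$ is nonnegative, nondecreasing and locally Lipschitz. We check \eqref{par} in four cases.

\emph{Case $y<0\le z$.} By \eqref{uform}, the right side of \eqref{par} minus the left side equals
$$
\ell(z)^2-f(z)^2+\int_z^\zeta(s^2-f'^2)=\int_z^\zeta\big(f'(r)-s\big)\big(\ell(z)+f(z)-s-f'(r)\big)\,dr .
$$
The second factor is nonnegative, and the first has the sign of $\zeta-z$. So the integral is nonnegative. It vanishes if $z=\zeta$.

\emph{Case $y<z<0$.} For $y\le x\le z$, the ratio $(1+r-y)/(1+r-x)$ is nonincreasing in $r\ge z$. Hence
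\begin{equation}\label{sb}
s(x)\le s(y)\,\frac{1+z-y}{1+z-x}.
\end{equation}
Squaring and integrating over $x\in[y,z]$ gives \eqref{par}.

\emph{Case $0\le y<z$.} The map $p\mapsto p(2f(z)-p)$ increases on $[0,f(z)]$. Together with concavity and $f'(y)^2\le u'(y)$, this gives
\begin{equation}\label{ub}
u'(z)\le f'(y)\big(2f(z)-f'(y)\big)\le u'(y)+2f'(y)^2(z-y)\le u'(y)\big(1+2(z-y)\big).
\end{equation}
Integration gives \eqref{par}.

\emph{Case $z<y$.} Use \eqref{sb} with $x=z$, \eqref{ub}, and $u'(0+)\le f(0)^2=u'(0-)$. Together they show that $e^{-2y}u'(y)$ is nonincreasing on $\IR$. With $\delta=y-z$, it follows that
$$
u(y)-u(z)\ge u'(y)\int_0^\delta e^{-2t}dt\ge u'(y)(\delta-\delta^2).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Lemmas \ref{ito} and \ref{uf} give \eqref{refo} for all $f\in\cC$. Both parts now follow from Lemma \ref{embed}.
\end{proof}

We will also need cases of equality.

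\begin{lemma}\label{equal}
Let $f\in\cC$ satisfy $f(z)=f(0)(1+z)$ on $[0,\epsilon]$, where $\epsilon>0$. Let $h(x)$ be the largest maximizer in the definition of $s(-x)$. The big jump process with target $h$ has $H\ge\epsilon$ and $E[\Phi_f(H);H<\infty]=\cE(f)$.
\end{lemma}

\begin{proof}
The slope $s(-x)$ of the supporting line decreases with $x$, so $h$ is nondecreasing, and $h(0)\ge\epsilon$. The equality case of Lemma \ref{uf} says that $\Phi_f(h(x))=u_f(-x)+s(-x)^2/\kappa(x)$. Therefore
$$
E[\Phi_f(H);H<\infty]=\int_0^\infty G\kappa\,\Phi_f(h)\,dx=-\int_0^\infty\frac{d}{dx}\big(G(x)u_f(-x)\big)dx=u_f(0).\qedhere
$$
\end{proof}

\section{Dynamic programming and proof of Proposition \ref{p2}}\label{s4}

Describing a value function as a least majorant is the standard method of dynamic programming, and of Burkholder's approach to martingale inequalities \cite{Osekowski}. Here the Hardy inequality accounts for everything that happens between records of $Y$, so only the current record remains as a variable. We begin with the finite procedure behind part (b).

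\begin{lemma}\label{finite}
Let $0<z_1<\dots<z_n$, and let $r_1,\dots,r_n$ be real numbers with $r_n=\max_jr_j>0$. There is a piecewise linear $f\in\cC$ such that:
\begin{itemize}
\item $f(z)=f(0)(1+z)$ on $[0,z_1]$, and $f$ is constant on $[z_n,\infty)$;
\item $\Phi_f(z_j)\ge r_j$ for all $j$;
\item every corner of $f$ is a point $z_j$ at which $\Phi_f(z_j)=r_j$.
\end{itemize}
For any such $f$, the process of Lemma \ref{equal} is simple and lands only on corners of $f$.
\end{lemma}

\begin{proof}
Set $f=\sqrt{r_n}$ on $[z_n,\infty)$ and work to the left. Suppose $f$ has been defined on $[z_k,\infty)$, with slope $p_0$ just to the right of $z_k$. Continuing to the left with slope $p$ would give
\begin{equation}\label{quad}
\Phi_f(z_j)=\Phi_f(z_k)-p(z_k-z_j)\big(2f(z_k)-p(1+z_k-z_j)\big),\qquad j<k .
\end{equation}
We maintain three properties: $\Phi_f(z_k)=r_k$; $p_0\le f(z_k)/(1+z_k)$; and for $p=p_0$ each value in \eqref{quad} is at least $r_j$. They hold initially, with $k=n$ and $p_0=0$.

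Let $p$ be the smallest number $\ge p_0$ for which either $p=f(z_k)/(1+z_k)$, or some value in \eqref{quad} equals $r_j$. In the first case, continue $f$ with slope $p$ to $0$ and stop. Otherwise continue it to such a point $z_j$, where the three properties hold again, and repeat. The procedure ends within $n$ steps and produces the required $f$.

A supporting line of positive slope meets the graph of $f$ in a compact interval. The right endpoint of that interval, if positive, is a corner. This proves the last assertion.
\end{proof}

\begin{lemma}\label{dual}
(i) If $W$ is Borel and $\Lambda W(m)<\infty$, then every height satisfies
\begin{equation}\label{weak}
E[W(m+H)-W(m);\,H<\infty]\le K\,P\{H=\infty\}
\end{equation}
with $K=\Lambda W(m)$.

(ii) If $W$ is continuous and nondecreasing, $K\ge0$, and \eqref{weak} holds for every simple big jump process, then $\Lambda W(m)\le K$.
\end{lemma}

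\begin{proof}
(i) If $f$ satisfies \eqref{feas} and $\cE(f)<\infty$, the left side of \eqref{weak} is at most $E[\Phi_f(H)-\Phi_f(0);H<\infty]$. By \eqref{refo}, this is at most $\cE(f)P\{H=\infty\}$.

(ii) It suffices to treat $K>0$. Apply Lemma \ref{finite} to the points $z_j=j2^{-n}$, $1\le j\le n2^n$, with $r_j=K+W(m+z_j)-W(m)$, and call the result $f_n$. By Lemma \ref{equal} and \eqref{weak},
$$
\cE(f_n)=E[K+W(m+H)-W(m);\,H<\infty]\le K .
$$
Hence $\Phi_{f_n}(z_j)-\Phi_{f_n}(0)\ge r_j-K$, which is \eqref{feas} at $z_j$. The $f_n$ are concave, with $0\le f_n'\le f_n(0)\le\sqrt K$. A subsequence therefore converges locally uniformly to some $f$, and its derivatives converge boundedly almost everywhere. The limit satisfies \eqref{feas} at dyadic points, hence everywhere. By Fatou's lemma, $\cE(f)\le K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}(a)]
\emph{Step 1.} Let $V_0\le V$ be the supremum over iterated big jump processes. Following a simple big jump by nearly optimal processes gives
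$$
V_0(m)\ge E[V_0(m+H);H<\infty]+\varphi(m)P\{H=\infty\}.
$$
In particular, Example 1 yields
\begin{equation}\label{lip}
V_0(m)\le V_0(m+\eta)\le(1+\eta)V_0(m),\qquad\eta>0 .
\end{equation}
So $V_0$ is continuous, and Lemma \ref{dual}(ii) shows that $V_0\ge\varphi+\Lambda V_0$.

\emph{Step 2.} For nonnegative nondecreasing $\psi$, define $V_\psi$ like $V$, with $\psi$ in place of $\varphi$. Let $Y$ satisfy Condition \ref{c1}, let $\epsilon>0$, and let $H$ be the height at $T=\inf\{t:Y_t\ge\epsilon\}$. Then $P\{H<\infty\}\le1/(1+\epsilon)$. Conditionally on an event $\{j\eta\le H<(j+1)\eta\}$ of positive probability, the process $Y_{T+t}-Y_T$ satisfies Condition \ref{c1}, and its supremum is $Y^*-H$. Summing over $j$ gives, for every $\eta>0$,
\begin{equation}\label{dpp}
E[\psi(m+Y^*)]\le E[V_\psi(m+H+\eta);H<\infty]+\psi(m+\epsilon)P\{H=\infty\}.
\end{equation}

\emph{Step 3.} Let $W\ge\varphi+\Lambda W$. Then $W\ge0$. Since $\Lambda W$ is finite, \eqref{feas} shows that $W$ is upper semicontinuous from the right, and in particular Borel. For $B>0$, put
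$$
\psi(x)=B\wedge\varphi((x-\epsilon)^+),\qquad\Delta=\sup_m\,(V_\psi(m)-W(m))^+\le B .
$$
Let $\eta\downarrow0$ in \eqref{dpp}, using bounded convergence, and then apply Lemma \ref{dual}(i):
$$
E[\psi(m+Y^*)]\le E[W(m+H)+\Delta;H<\infty]+\varphi(m)P\{H=\infty\}\le W(m)+\frac\Delta{1+\epsilon}.
$$
Thus $\Delta\le\Delta/(1+\epsilon)$, so $\Delta=0$. Hence
$$
E[B\wedge\varphi(m+Y^*)]\le V_\psi(m+\epsilon)\le W(m+\epsilon).
$$
Letting $\epsilon\downarrow0$ and $B\uparrow\infty$ proves $V\le W$. The choice $W=V_0$ gives $V=V_0$.

\emph{Step 4.} Take $\psi=\varphi$ in \eqref{dpp} and let $\eta\downarrow0$, using \eqref{lip}. By Lemma \ref{dual}(i),
$$
E[\varphi(m+Y^*)]\le V(m)+\big(\varphi(m+\epsilon)+\Lambda V(m)-V(m)\big)P\{H=\infty\}.
$$
The last probability is at least $\epsilon/(1+\epsilon)$ for every $Y$, while the supremum of the left side is $V(m)$. So the expression in parentheses is nonnegative. Letting $\epsilon\downarrow0$ gives $V\le\varphi+\Lambda V$. Step 1 gives the opposite inequality.
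\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}(b)]
Set $W=\varphi$ on $[a_n,\infty)$, and define $W(m)$ for $m<a_n$ recursively, from right to left. Apply Lemma \ref{finite} to the points $a_j-m$ and the numbers $W(a_j)-\varphi(m)$, for those $j$ with $a_j>m$. Let $g_m$ be any function with the properties listed there, and set
$$
W(m)=\varphi(m)+\cE(g_m).
$$
Let $Z^m$ be $m$ plus the big jump process associated with $g_m$ by Lemma \ref{equal}. It lands only on levels $a_j>m$, and
\begin{equation}\label{pay}
W(m)=E[W(Z^m_T);T<\infty]+\varphi(m)P\{T=\infty\}.
\end{equation}
By induction, $W(m)=E[\varphi(m+Y^*)]$ for an iterated big jump process with at most $n$ jumps. In particular $W\le V\le\varphi(a_n)$, which also verifies the hypothesis of Lemma \ref{finite} at each stage.

To prove $V\le W$, it suffices to show that
\begin{equation}\label{claim}
W(z)\le\varphi(m)+\Phi_{g_m}(z-m)\qquad\text{for }m<a_n,\ z\ge m .
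\end{equation}
Indeed, $g_m$ then satisfies \eqref{feas}, so $W\ge\varphi+\Lambda W$ and part (a) applies. By construction, \eqref{claim} holds at the levels $a_j>m$ and on $[a_n,\infty)$. Consider any other $z\ge m$, and write $u=u_{g_m}$.

If there is no level in $(m,z]$, then $\varphi(z)=\varphi(m)$. By \eqref{pay} and Lemma \ref{ito},
$$
W(z)-\varphi(m)\le E[u(Z^z_T-m);T<\infty]\le u(z-m).
$$
Otherwise, let $a_k$ be the highest level in $(m,z]$, and let $\tau$ be the first time that $Z^z$ either jumps or descends to $a_k$. In the latter case, the rest of $Z^z$ is $a_k$ plus a big jump process, and it can land only on higher levels. Since $\varphi(z)=\varphi(a_k)$, inequality \eqref{refo} for $g_{a_k}$ bounds its conditional expected payoff in \eqref{pay} by $W(a_k)$. As $Z^z_\tau$ is always a level above $m$,
$$
W(z)\le E[W(Z^z_\tau)]\le\varphi(m)+E[u(Z^z_\tau-m)]\le\varphi(m)+u(z-m).
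$$
This proves \eqref{claim}, so $V=W$. The only equations solved in computing $W(a_n),\dots,W(a_1),W(0)$ are the quadratic equations coming from \eqref{quad}.
\end{proof}

Part (c) requires two more lemmas. We use repeatedly that $\Lambda W(m)$ is monotone in the increments $W(m+\cdot)-W(m)$, which is clear from \eqref{feas}.

\begin{lemma}\label{ode}
Let $W$ be concave, nondecreasing and Lipschitz, and let $w=W'$. The problem
$$
f_m'=f_m-\sqrt{f_m^2-w},\qquad f_m(m)=\sqrt{w(m)}
$$
has a unique solution on $[m,\infty)$, and $\Lambda W(m)=w(m)+\int_m^\infty f_m'^2$.
\end{lemma}

\begin{proof}
Take $m=0$, and assume $w(0)>0$, the other case being trivial. For $f\ge\sqrt{w(0)}$, the right side of the equation is nonnegative, bounded, and continuous and nonincreasing in $f$. Carath\'eodory's theorem gives a solution $f$, and monotonicity gives uniqueness. Since $f$ is nondecreasing and $w$ is nonincreasing, $f$ is concave. Also $f'(0+)=f(0)$.

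The equation implies $2ff'-f'^2=w$, so \eqref{feas} holds with equality and $\Lambda W(0)\le\cE(f)$. For the reverse inequality we may assume $\cE(f)<\infty$. Indeed, replacing $W$ by $W(\cdot\wedge R)$ replaces $f$ by $f(\cdot\wedge R)$ and does not increase $\Lambda W(0)$, and we can let $R\to\infty$.

Let $\tilde f(z)=f(\epsilon)(1+z)/(1+\epsilon)$ on $[0,\epsilon]$, and $\tilde f=f$ on $[\epsilon,\infty)$. Then $\tilde f\in\cC$, because $f(\epsilon)\ge(1+\epsilon)f'(\epsilon)$. Since $f'(0+)=f(0)$,
$$
\cE(f)-\cE(\tilde f)=f(0)^2+\int_0^\epsilon f'^2-\frac{f(\epsilon)^2}{1+\epsilon}=o(\epsilon).
$$
Lemma \ref{equal}, applied to $\tilde f$, supplies a height $H\ge\epsilon$ with
$$
E[W(H)-W(0);H<\infty]=\cE(\tilde f)-\cE(f)P\{H<\infty\}=\cE(f)P\{H=\infty\}-o(\epsilon).
$$
As $P\{H=\infty\}\ge\epsilon/(1+\epsilon)$, Lemma \ref{dual}(i) gives $\Lambda W(0)\ge\cE(f)$ in the limit $\epsilon\downarrow0$.
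\end{proof}

\begin{lemma}\label{chord}
Suppose in addition that $W$ is eventually constant, and is affine with positive slope on $[m_1,m_2]$. Then, on that interval, $\Lambda W$ lies on or above the chord joining its values at $m_1$ and $m_2$.
\end{lemma}

\begin{proof}
Choose $R$ with $w=0$ on $[R-1,\infty)$. By Lemma \ref{ode},
\begin{equation}\label{atR}
\Lambda W(m)=f_m(R)^2-W(R)+W(m).
\end{equation}
First suppose $w$ is smooth on $[m_1,\infty)$. It suffices to show that the continuous function $m\mapsto f_m(R)^2$ is concave on $[m_1,m_2]$.

For $m_1<m<m_2$, write $f=f_m$ and $g=\sqrt{f^2-w}=f-f'$. On $[m_2,R]$ we have $g>0$, so $f$ is differentiable in $m$ there. Put $\chi=\partial_mf+f'$. The equation is autonomous on $[m_1,m_2]$, so $\chi(m_2)=0$. Differentiating the equation on $[m_2,R]$ gives
$$
f''=-\frac{f'^2-w'/2}{g},\qquad \chi'=-\frac{f'}g\,\chi+\frac{w'}{2g}.
$$
Let
$$
J_m(z)=\exp\int_z^R\frac{f'^2-w'/2}{g^2}.
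$$
Since $J_m'/J_m=f''/g$ and $g'=f'-f''$, we get $(2gJ_m\chi)'=J_mw'$. At $R$ we have $f'=0$, $g=f$ and $J_m=1$. Hence
$$
\partial_m\big(f_m(R)^2\big)=\int_{m_2}^RJ_m(z)w'(z)\,dz .
$$
As $m$ increases, $f_m(m_2)$ decreases, and therefore so does $f_m$ on $[m_2,R]$. Then $g$ decreases and $f'=w/(f+g)$ does not decrease. Since $w'\le0$, $J_m$ is nondecreasing in $m$ and the last integral is nonincreasing. This proves concavity.

In general, let $w_k(z)=\int w(m_1\vee(z-t/k))\rho(t)\,dt$, where $\rho$ is a smooth probability density supported in $(0,1)$. Then $w_k$ is smooth, nonincreasing, and equal to $w(m_1)$ on $[m_1,m_2]$. On $[m_1,\infty)$ we have $w_k\ge w$, and $w_k\to w$ almost everywhere. If $W_k$ is a primitive of $w_k$, then $\Lambda W_k(m_i)\ge\Lambda W(m_i)$ for $i=1,2$.

For $m_1<m<m_2$, the solutions for $w_k$ and $w$ have the same initial value. The right side of the equation is nonincreasing in $f$, so at $R$ they differ by at most $\int_m^R|w_k-w|^{1/2}$, which tends to zero. By \eqref{atR}, $\Lambda W_k(m)\to\Lambda W(m)$, and the chord inequality passes to the limit.
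\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}(c)]
By part (a) and Lemma \ref{ode}, only the concavity of $V$ remains to be shown. By monotone convergence we may assume that $\varphi$ is eventually constant. Then $V$ is eventually constant, and it is Lipschitz by \eqref{lip}. Its least concave majorant $W$ is nondecreasing and Lipschitz, and agrees with $V$ at zero and at all large points.

Suppose $W-V$ has a positive maximum, attained at $m$. Let $(m_1,m_2)$ be the component of $\{W>V\}$ containing $m$. There $W$ is affine, and its slope is positive because $V$ is nondecreasing. The increments of $V$ from $m$ are at least those of $W$, whereas the increments of $V$ from $m_i$ are at most those of $W$. Since $\varphi=V-\Lambda V$, it follows that
$$
\varphi(m)<W(m)-\Lambda W(m),\qquad\varphi(m_i)\ge W(m_i)-\Lambda W(m_i)\quad(i=1,2).
$$
By Lemma \ref{chord}, $\varphi(m)$ then lies strictly below the chord of $\varphi$ over $[m_1,m_2]$. This contradicts the concavity of $\varphi$.
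\end{proof}

\section{Proof of Proposition \ref{p3}}\label{s5}

\emph{(Proof of (a))} The case $t=0$ follows from \eqref{hajek} and Example 1. Let $t>0$ and $L=b-a$. Let $\varphi$ equal $0$ on $[0,a)$, $(1+a-t)^2$ on $[a,b)$, and $(1+a+tL)^2$ on $[b,\infty)$. The recursion in the proof of Proposition \ref{p2}(b) gives $V(b)=(1+a+tL)^2$ and
$$
V(a)=\varphi(a)+\frac{\varphi(b)-\varphi(a)}{1+L}=(1+a)^2+t^2L .
$$
Let $f(0)=1$, and let $f$ have slope $1$ on $[0,a]$, slope $t$ on $[a,b]$, and slope $0$ afterwards. Then $\Phi_f(a)=V(a)$ and $\Phi_f(b)=V(b)$, so $f$ can serve as $g_0$. Hence $V(0)=\cE(f)=1+a+t^2L$, and this value is attained.

\medskip\noindent
\emph{(Proof of (b))} Denote the infimum by $c(\theta)$, and take $\varphi(x)=1-e^{-\theta x}$. Then $V(m)=1-c(\theta)e^{-\theta m}$. The operator $\Lambda$ ignores additive constants and is positively homogeneous. So the equation $V(0)=\varphi(0)+\Lambda V(0)$ reads $1-c(\theta)=c(\theta)\Lambda\varphi(0)$. By Lemma \ref{ode}, $\Lambda\varphi(0)=f(\infty)^2-1$, where $f=f_0$ satisfies
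$$
2ff'-f'^2=\theta e^{-\theta z},\qquad f(0)=\sqrt\theta .
$$
Thus $c(\theta)=f(\infty)^{-2}$.

The ratio $\tau=f'/f=1-(1-\theta e^{-\theta z}/f^2)^{1/2}$ decreases from $1$ to $0$. Taking the logarithmic derivative of $f^2\tau(2-\tau)=\theta e^{-\theta z}$ gives
$$
dz=-\frac{2(1-\tau)\,d\tau}{\tau(2-\tau)(\theta+2\tau)} .
$$
Therefore
\begin{align*}
\log\frac{f(\infty)^2}{\theta}=2\int_0^\infty\tau\,dz&=\int_0^1\frac{4(1-\tau)\,d\tau}{(2-\tau)(\theta+2\tau)}\\
&=\frac{2\theta+4}{\theta+4}\log\frac{\theta+2}{\theta}-\frac{4\log2}{\theta+4},
\end{align*}
which rearranges to the stated formula.

\medskip\noindent
\emph{(Proof of (c))} Example 2 provides the process. By (b),
\begin{equation}\label{small}
E[1-e^{-\theta Y^*}]\le1-c(\theta)=\frac\theta4\log\frac1\theta+O(\theta),\qquad0<\theta\le1 .
\end{equation}
The left side equals $\theta\int_0^\infty e^{-\theta a}P\{Y^*\ge a\}da$. If $aP\{Y^*\ge a\}\ge\beta$ for all large $a$, this is at least $(\beta+o(1))\theta\log(1/\theta)$ as $\theta\downarrow0$. Hence $\beta\le1/4$.

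\medskip\noindent
\emph{(Proof of (d))} The process of Example 2 has
$$
E[(Y^*)^\alpha]\ge\int_0^\infty\frac{\alpha a^{\alpha-1}}{4\max(1,a)}\,da=\frac1{4(1-\alpha)}.
$$
For any $Y$, use \eqref{small} for $\theta\le1$ and the bound $1$ for $\theta>1$. As $\alpha\uparrow1$, uniformly in $Y$,
\begin{align*}
E[(Y^*)^\alpha]&=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty E[1-e^{-\theta Y^*}]\,\theta^{-1-\alpha}d\theta\\
&\le\frac{\alpha(1-\alpha)}{\Gamma(2-\alpha)}\Big(\frac1{4(1-\alpha)^2}+O\Big(\frac1{1-\alpha}\Big)\Big)=\frac1{4(1-\alpha)}+O(1).
\end{align*}
This completes the proof. \qed

\section{Discrete time processes}\label{s6}

\begin{cond}\label{c3}
$(S_k:k\ge0)$ is adapted, $S_0=0$, and $S_k+\sum_{1\le j\le k}U_j^2$ is a supermartingale, where $U_j=S_j-S_{j-1}$.
\end{cond}

Let $S^*=\sup_kS_k$.

\begin{proposition}
Let $\varphi$ and $V$ be as in Proposition \ref{p2}.

(a) Under Condition \ref{c3}, every height of $S$ satisfies \eqref{hardy} with $\gamma=1$, and $E[\varphi(S^*)]\le V(0)$.

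(b) The supremum of $E[\varphi(S^*)]$ under Condition \ref{c3} equals $V(0)$.
\end{proposition}

\begin{proof}
(a) As observed in \cite{Hajek}, $Y_t=S_{\lfloor t\rfloor}$ satisfies Condition \ref{c1}.

(b) Fix a simple big jump process with target $h$, and let $0<\eta<1$. From the point $-k\eta$, let $S$ jump to $h(k\eta)$ with probability
$$
\pi_k=\frac{\eta(1-\eta)}{d(k\eta)(1+d(k\eta))+\eta(1-\eta)},
$$
and otherwise move to $-(k+1)\eta$. The increment $U$ satisfies $E[U+U^2]=0$.

As $\eta\downarrow0$, $\pi_k=\eta\kappa(k\eta)(1+O(\eta))$ uniformly in $k$. The function $\kappa$ is bounded, nonincreasing and integrable. So the probability of no jump before depth $x$ tends to $G(x)$ for each $x\in[0,\infty]$, and the finitely many landing probabilities converge.

Make this replacement at every stage of an iterated big jump process $Y$, holding $S$ constant after the last stage. Then $S^*$ and $Y^*$ take values in one fixed finite set, and $E[\varphi(S^*)]\to E[\varphi(Y^*)]$. Proposition \ref{p2}(a) finishes the proof.
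\end{proof}

\section{Discussion}\label{s7}

Hajek suggested that one big jump, with a well chosen target, might maximize $E[(Y^*)^\alpha]$. Taken literally this fails, because starting a new big jump process after landing increases the expectation. Propositions \ref{p1} and \ref{p2} show in what sense the suggestion is right. One jump produces every possible height. For the maximum, it is enough to let the process drift down and allow only jumps that set a new record.

Restarting is also what separates the constants $1/5$ and $1/4$. Suppose a single big jump process has $P\{Y^*\ge a\}\ge\beta/(1+a)$ for all $a>0$. Then $P\{H=\infty\}\le1-\beta$, and \eqref{hardy} with $f(z)=\sqrt{1+z\wedge R}$ gives
$$
\beta\log(1+R)\le1+\frac14\int_0^R\frac{P\{H>z\}}{1+z}\,dz .
$$
Letting $R\to\infty$ yields $\beta\le(1-\beta)/4$, that is, $\beta\le1/5$. Hajek's constant is therefore optimal for his construction.

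Two questions remain. For a fixed $\alpha$, equation \eqref{concave} determines the best bound on $E[(Y^*)^\alpha]$, but we have no closed form for it. Also, we have shown that the supremum in Proposition \ref{p2} is attained only when $\varphi$ is a step function; for other $\varphi$ we have shown that it is approached.

\section{Related inequalities}\label{s8}

\subsection{The Dubins--Savage inequality}

For martingale differences $X_j$ with conditional variances $v_j$, and $a,\gamma>0$, Dubins and Savage \cite{DS} proved
$$
P\Big\{\sum_{j\le n}X_j\ge a+\gamma\sum_{j\le n}v_j\ \text{ for some }n\Big\}\le\frac1{1+\gamma a}.
$$
Like \eqref{hajek}, this concerns one level at a time. The results above describe how different levels constrain one another under Hajek's form of the drift condition.

\subsection{Hardy's inequality with weights}

Let $\nu$ be a measure on $(0,\infty)$, and consider the inequality $\int f^2d\nu\le\int_0^\infty f'^2$ for all $f$ with $f(0)=0$. It requires $\sup_aa\,\nu[a,\infty)\le1$, and it is implied by $\sup_aa\,\nu[a,\infty)\le1/4$; see Muckenhoupt \cite{Muck}. The same constants appear in Hille's nonoscillation criteria \cite{Hille}. Through Proposition \ref{p1}, they correspond to what is achievable at one level, as in \eqref{hajek}, and at all levels, as in Proposition \ref{p3}(c). A difference is that in \eqref{hardy} the law of $H$ supplies the weights on both sides.

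\subsection{The maximum of a martingale}

For uniformly integrable martingales with a given terminal law, the maximum has a stochastically largest possible distribution, the Hardy--Littlewood transform of that law \cite{BD,DG}. One process is then extremal for every nondecreasing $\varphi$. Hajek noted that no largest distribution exists under his drift condition. The extremal problem therefore depends on $\varphi$, and Proposition \ref{p2} gives its value for each $\varphi$.

\end{document}
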